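# Dai-Kou type conjugate gradient methods with a gradient-only line search: convergence and complexity for smooth quasiconvex functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Liu combined the Dai-Kou directions with a line search that tests only directional derivatives. They proved that the gradients tend to zero when the gradient map is Lipschitz continuous and strongly monotone. We prove the same conclusion, for the unchanged method and all admissible steps, when the objective is quasiconvex and bounded below and its gradient is uniformly continuous. The level sets may be unbounded. If the gradient is also $L$-Lipschitz, a gradient of norm at most $\varepsilon$ is reached in $O(L\Delta\varepsilon^{-2})$ iterations, where $\Delta$ is the initial optimality gap. This order is attained on convex functions of two variables. Quasiconvexity cannot be omitted: we give a counterexample to the theorem of Huang and Liu for general functions. For coercive functions with Lipschitz gradient, a particular gradient-only implementation of the line search restores the conclusion of that theorem.

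**Keywords:** conjugate gradient; line search; quasiconvex function; global convergence; iteration complexity

## 1 Introduction

We study the equation

$$g(x)=0, \tag{1}$$

where $g$ is the gradient of a continuously differentiable function $f:R^n\to R$ whose values are not available. A conjugate gradient method for (1) has the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k, \tag{2}$$

with $g_k=g(x_k)$. Hager and Zhang [1] and Dai and Kou [2] proposed choices of $\beta_{k+1}$ that give sufficient descent. Their theorems for nonconvex functions follow the approach of Gilbert and Nocedal [3]. They require a Lipschitz gradient, a bounded level set or bounded iterates, and a line search with function values. The conclusion is $\liminf_k\|g_k\|=0$.

Quantitative results have appeared more recently. Chan-Renous-Legoubin and Royer [4] and Neumaier, Kimiaei and Azmi [5] obtained nonconvex complexity bounds for methods with restarts and function values. Karimi and Vavasis [6] treated convex functions by adding accelerated gradient steps. Das Gupta et al. [7] analyzed the Polak-Ribière-Polyak and Fletcher-Reeves methods with exact line searches on strongly convex functions. For quasiconvex functions, Kiwiel and Murty [8] proved convergence of steepest descent with Armijo steps.

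To dispense with function values, Dong [9] used the line search

$$\sigma g_k^Td_k\le g(x_k+\alpha_kd_k)^Td_k\le\delta g_k^Td_k,\qquad 0<\delta<\sigma<1. \tag{3}$$

Huang and Liu [10] combined (3) with the Dai-Kou directions. For $f$ bounded below with Lipschitz gradient, their Theorem 3.1 gives $\|g_k\|\to0$ if $g$ is strongly monotone. Their Theorem 3.2 asserts $\liminf_k\|g_k\|=0$ with no monotonicity assumption. However, its proof uses their Lemma 3.3, which needs monotonicity, and their inequality (34), which is derived from strong monotonicity. So the argument in [10] covers only strongly convex functions.

This paper proves the following results for the method of [10].

- **Main result (Theorem 3.2).** If $f$ is quasiconvex and bounded below and $g$ is uniformly continuous, then $\|g_k\|\to0$ for all steps satisfying (3). We also bound the number of iterations in terms of the modulus of continuity. For an $L$-Lipschitz gradient the bound is $O(L\Delta\varepsilon^{-2})$, and this order is sharp for the method (Proposition 4.2).
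- For convex $f$ that is bounded below and has a Lipschitz gradient, we give rates with explicit constants (Theorem 3.1).
- Theorem 3.2 of [10] is false as stated (Proposition 4.1). Its conclusion holds if $f$ is also coercive and the step in (3) is found by a new gradient-only procedure (Theorem 3.3).

The main result needs no restart, no function value and no bounded level set. To our knowledge, neither the full limit nor the complexity bound was known for a Dai-Kou method on this class. The proof rests on a geometric fact: along a nearly straight path on which a quasiconvex function is nearly constant, the gradient cannot oscillate.

Section 2 describes the algorithms, and Section 3 analyzes them. Section 4 contains two examples, and Section 5 concludes.

## 2 Algorithm

Write $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $f_k=f(x_k)$. All norms are Euclidean. With the scaling used in [10], the truncated Dai-Kou parameter, given there by (12)-(16), reduces to

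$$\beta_{k+1}=\max\left\{\frac{g_{k+1}^Ty_k}{d_k^Ty_k}-(1+\lambda)\frac{\|y_k\|^2g_{k+1}^Td_k}{(d_k^Ty_k)^2}+\lambda\frac{g_{k+1}^Td_k}{\|d_k\|^2},\ \ \eta\frac{g_{k+1}^Td_k}{\|d_k\|^2}\right\}. \tag{4}$$

**Algorithm 2.1** (Huang and Liu [10])

- Step 0. Take $x_0\in R^n$, $0<\delta<\sigma<1$, $\lambda\in[0,1]$ and $\eta\in[0,1)$. Put $k:=0$.
- Step 1. Compute $d_k$ from (2) and (4).
- Step 2. Take any $\alpha_k>0$ satisfying (3). Put $x_{k+1}:=x_k+\alpha_kd_k$, increase $k$ by one and return to Step 1.

We have left out the stopping test, and we assume $g_0\ne0$. Let $N(\varepsilon)$ be the first index $k$ with $\|g_k\|\le\varepsilon$. Define

$$u_k=\frac{d_k}{\|d_k\|},\qquad c_k=-g_k^Tu_k,\qquad h_k(r)=-\frac{g(x_k+ru_k)^Tu_k}{c_k}.$$

Then (3) reads $\delta\le h_k(\|s_k\|)\le\sigma$.

Suppose that $c_k>0$ and $f$ is bounded below. The continuous function $h_k$ starts at $1$ and cannot stay above $\sigma$, so a step exists. This step gives $g_{k+1}^Td_k<0$, hence $g_{k+1}\neq0$, and Lemma 3.1 below gives $c_{k+1}>0$. The algorithm therefore generates an infinite sequence.

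The next procedure is one way to carry out Step 2, and it is needed only for Theorem 3.3. It uses a counter $D$, which starts at $1$ and is carried over between iterations. Reducing steps by such an accumulated quantity is an idea from AdaGrad-type methods [11, 12].

**Algorithm 2.2**

- Step 0. Put $r:=0$.
- Step 1. Put $w:=c_k/((1+c_k^2)D)$. If $h_k(r+w)>\sigma$, put $r:=r+w$ and $D:=D+c_kw$, and repeat Step 1.
- Step 2. If $h_k(r+w)\ge\delta$, put $\ell:=w$. Otherwise bisect $[0,w]$ to find $\ell$ with $\delta\le h_k(r+\ell)\le\sigma$.
- Step 3. Put $D:=D+c_k\ell$ and return $\alpha_k:=(r+\ell)/\|d_k\|$.

The bisection keeps a left endpoint with value above $\sigma$ and a right endpoint with value below $\delta$. It is finite by continuity.

## 3 Convergence analysis

Let $\Omega=\{x:f(x)\le f_0\}$ and $\Delta=f_0-\inf f$. The first assumption is that of [10].

**Assumption 1** We have $\inf f>-\infty$, and $g$ is $L$-Lipschitz continuous on $R^n$.

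**Assumption 2** We have $\inf f>-\infty$, and $f$ is quasiconvex, that is, all its level sets $\{x:f(x)\le a\}$ are convex. There is a nondecreasing function $\rho:(0,\infty)\to(0,\infty)$ such that

$$\|g(x+v)-g(x)\|\le e\qquad\text{whenever } e>0,\ x\in\Omega,\ \|v\|\le\rho(e). \tag{5}$$

Such a function $\rho$ exists if $g$ is uniformly continuous. It also exists if $g$ is merely continuous and $\Omega$ is bounded. For an $L$-Lipschitz gradient we take $\rho(e)=e/L$. Integrating (5) gives

$$|f(x+v)-f(x)-g(x)^Tv|\le e\|v\|\qquad(x\in\Omega,\ \|v\|\le\rho(e)). \tag{6}$$

Put $\Phi(e)=e\rho(e)$. Then $\Phi(ae)\ge a\Phi(e)$ for $a\ge1$.

The first lemma uses only (2)-(4), and no property of $f$. Inequality (7) is the descent estimate of Dai and Kou [2].

**Lemma 3.1** *For every $k\ge0$,*

$$g_{k+1}^Td_{k+1}\le-\tfrac34\|g_{k+1}\|^2, \tag{7}$$

$$\frac{c_{k+1}}{c_k}\ge\max\left\{\delta,\ \frac{(1-\sigma)\|g_{k+1}\|}{5\|y_k\|}\right\}, \tag{8}$$

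$$\|u_{k+1}-u_k\|\le\frac{6c_{k+1}}{\|g_{k+1}\|}. \tag{9}$$

*Proof* We have $c_0=\|g_0\|>0$, and we assume inductively that $c_k>0$. Abbreviate $g=g_{k+1}$, $y=y_k$ and $u=u_k$. By (3), $c':=-g^Tu=tc_k$ for some $t\in[\delta,\sigma]$. Set

$$r=\frac{t}{1-t},\qquad z=\frac{r\|y\|}{\|g\|},\qquad a=-g^Td_{k+1}.$$

Then $c'=r\,u^Ty\le z\|g\|$. Multiplying (4) by $-g^Td_k>0$ gives

$$a-\|g\|^2=\max\{r\,g^Ty+(1+\lambda)r^2\|y\|^2-\lambda c'^2,\ -\eta c'^2\}. \tag{10}$$

Consequently,

$$(z^2-z)\|g\|^2\le a-\|g\|^2\le(z+2z^2)\|g\|^2.$$

Since $z^2-z\ge-1/4$, this proves (7). Thus $\omega=\|g\|^2/a$ lies in $(0,4/3]$, and $|1-\omega|\le1$. For $z\le1$ we also have $|1-\omega|\le\frac43(z+2z^2)\le4z$. Hence $|1-\omega|\le\min\{1,4z\}$ in all cases.

Write $d_{k+1}=-g+bu$, where $b=(a-\|g\|^2)/c'$. The vector $v=u/c'+g/\|g\|^2$ is orthogonal to $g$, and

$$\frac{u}{c'}=-\frac{g}{\|g\|^2}+v,\qquad \frac{d_{k+1}}{a}=-\frac{g}{\|g\|^2}+(1-\omega)v.$$

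These two vectors have norms $1/c'$ and $1/c_{k+1}$. Therefore $c_{k+1}\ge c'\ge\delta c_k$ and $\|v\|\le1/c'$. Moreover,

$$\frac1{c_{k+1}}\le\frac1{\|g\|}+\frac{4z}{c'}\le\frac{5z}{c'}=\frac{5\|y\|}{(1-t)c_k\|g\|}.$$

This proves (8).

Finally, (10) gives $b\ge-\eta c'\ge-\|g\|$. With $b^+=\max\{b,0\}$, we get $\|d_{k+1}-b^+u\|\le2\|g\|$, and so $\big|\|d_{k+1}\|-b^+\big|\le2\|g\|$. Hence

$$\|u_{k+1}-u\|\le\frac{4\|g\|}{\|d_{k+1}\|}=\frac{4\|g\|c_{k+1}}{a}\le\frac{6c_{k+1}}{\|g\|}.\qquad\square$$

Let $\kappa=(1-\sigma)/10$. Call step $k$ *calm* if $\|y_k\|\le\kappa\|g_{k+1}\|$, and *rough* otherwise. By (8), a calm step has $c_{k+1}\ge2c_k$. So if at most $Q$ of the steps $l,\dots,i-1$ are rough, then

$$c_i\ge2^{i-l}(\delta/2)^Qc_l. \tag{11}$$

The main task is therefore to count rough steps. Condition (3) contains no Armijo inequality, and part (c) of the next lemma supplies a substitute.

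**Lemma 3.2** *Under Assumption 2, the following hold for every $k$.*

(a) $f_{k+1}<f_k$. *In particular, $x_k\in\Omega$.*

(b) $\Phi(\|g_k\|/2)\le\Delta$.

(c) *If $f_k-f_{k+1}\le\Phi(\|g_k\|/2)$, then*

$$c_k\|s_k\|\le\frac{2\|g_{k+1}\|}{\delta\|g_k\|}(f_k-f_{k+1}).$$

*Proof* If $f(x)\le f(x')$, then $f\le f(x')$ on the segment $[x,x']$. Differentiating at $x'$ gives the classical implication

$$f(x)\le f(x')\quad\Longrightarrow\quad g(x')^T(x-x')\le0. \tag{12}$$

By (3), $g_{k+1}^T(x_k-x_{k+1})>0$, and (a) follows.

By (6), the point $z=x_k-rg_k/\|g_k\|$ satisfies $f(z)\le f_k-r\|g_k\|/2$ whenever $0\le r\le\rho(\|g_k\|/2)$. The largest such $r$ gives (b).

Under the hypothesis of (c), we may take $r=2(f_k-f_{k+1})/\|g_k\|$. Then $f(z)\le f_{k+1}$, so (12) and (3) give

$$0\ge g_{k+1}^T(z-x_{k+1})\ge\delta c_k\|s_k\|-r\|g_{k+1}\|.\qquad\square$$

**Lemma 3.3** *Let Assumption 2 hold. Let $x,x',x''\in\Omega$, $e>0$ and $b=\operatorname{dist}(x,[x',x''])$. If*

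$$b\le\rho(e)/2\quad\text{and}\quad\max\{f(x'),f(x'')\}-f(x)+b\|g(x)\|\le\Phi(e),$$

*then $\operatorname{dist}(g(x),[g(x'),g(x'')])\le5e$.*

*Proof* Take $w\in[x',x'']$ with $\|w-x\|=b$, and put $\tau=\rho(e)/2$. Let $v$ be a unit vector and $M=\max\{v^Tg(x'),v^Tg(x'')\}$. The point $w+\tau v$ lies on $[x'+\tau v,x''+\tau v]$. Quasiconvexity and (6) give

$$f(w+\tau v)\le\max\{f(x'),f(x'')\}+\tau M+e\tau.$$

Since $\|w+\tau v-x\|\le2\tau$, inequality (6) at $x$ gives

$$f(w+\tau v)\ge f(x)+\tau v^Tg(x)-b\|g(x)\|-2e\tau.$$

As $\Phi(e)=2e\tau$, we obtain $v^Tg(x)-M\le5e$. If $g(x)$ is outside $[g(x'),g(x'')]$, choose $v$ pointing from the nearest point of that segment toward $g(x)$. Then $v^Tg(x)-M$ equals the distance. $\square$

We now fix constants that depend only on $\delta$ and $\sigma$:

$$J=\lfloor64/\kappa\rfloor+1,\qquad B=\frac{384}{\delta}\Big(\frac2\delta\Big)^J,\qquad\theta=\frac{\kappa}{40}.$$

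Define

$$\Psi(\gamma)=\frac{\Phi(\theta\gamma)}{1+32B}.$$

Then $\Psi(\gamma)\le\Phi(\gamma/2)$, and $\Psi(a\gamma)\ge a\Psi(\gamma)$ for $a\ge1$.

**Lemma 3.4** *Let Assumption 2 hold. Suppose that $\gamma>0$, $p<q$ and*

$$\gamma\le\|g_k\|\le16\gamma\quad(p<k<q),\qquad\|g_q\|\le16\gamma,\qquad f_p-f_q\le\Psi(\gamma).$$

*Then fewer than $J$ of the steps $p+1,\dots,q-2$ are rough, and*

$$\operatorname{dist}(g_l,[g_i,g_m])\le\kappa\gamma/8\qquad(p\le i<l<m\le q). \tag{13}$$

*Proof* We first prove (13) under the extra hypothesis that at most $J$ of these steps are rough. Put $\zeta=f_p-f_q$. For $p<i<q$, inequalities (9) and (11) give

$$\|u_i-u_p\|\le\frac6\gamma\sum_{l=p+1}^ic_l\le\frac{12}\gamma\Big(\frac2\delta\Big)^Jc_i.$$

Since $\zeta\le\Phi(\gamma/2)$, Lemma 3.2(c) gives $c_i\|s_i\|\le(32/\delta)(f_i-f_{i+1})$ for the same indices.

Define the collinear points $\bar x_k=x_p+\big(\sum_{i=p}^{k-1}\|s_i\|\big)u_p$. For $p\le k\le q$,

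$$\|x_k-\bar x_k\|\le\sum_{i=p+1}^{q-1}\|s_i\|\,\|u_i-u_p\|\le B\zeta/\gamma.$$

Let $p\le i<l<m\le q$. Since $\bar x_l\in[\bar x_i,\bar x_m]$, the distance $b$ from $x_l$ to $[x_i,x_m]$ is at most $2B\zeta/\gamma$. With $e=\theta\gamma$, we have

$$f_i-f_l+b\|g_l\|\le(1+32B)\zeta\le\Phi(e),\qquad b\le\frac{\Phi(e)}{16\gamma}\le\frac{\rho(e)}2.$$

Lemma 3.3 now gives (13), because $5e=\kappa\gamma/8$.

It remains to exclude $J$ or more rough steps. Suppose that they occur, and let $k_1<\dots<k_J$ be the first $J$ of them. The first part applies with $q$ replaced by $k_J+2$. Put $P_l=\|g_l-g_{p+1}\|$. By (13),

$$P_m\ge P_l+\|g_m-g_l\|-\kappa\gamma/4\qquad(p+1\le l\le m\le k_J+1),$$

the cases $l=p+1$ and $l=m$ being trivial. Each of these rough steps has $\|y_{k_j}\|>\kappa\gamma$. Hence

$$P_{k_j+1}\ge P_{k_j}+\tfrac34\kappa\gamma\quad(j\le J),\qquad P_{k_{j+1}}\ge P_{k_j+1}-\tfrac14\kappa\gamma\quad(j<J).$$

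Summing gives $P_{k_J+1}\ge J\kappa\gamma/2>32\gamma$. This is impossible, because $g_{p+1}$ and $g_{k_J+1}$ have norms at most $16\gamma$. So the extra hypothesis always holds, and both claims follow. $\square$

The last lemma says that every peak of the gradient norm forces a decrease of $f$.

**Lemma 3.5** *Let Assumption 2 hold. If $i<l<m$ and $\|g_l\|\ge2\max\{\|g_i\|,\|g_m\|\}$, then $f_i-f_m>\Psi(\|g_l\|/2)$.*

*Proof* As $\Psi$ is increasing, we may assume that $\|g_l\|$ is the largest of $\|g_i\|,\dots,\|g_m\|$. Put $\gamma=\|g_l\|/2$. Let $p$ be the last index before $l$, and $q$ the first index after $l$, at which the gradient norm is at most $\gamma$.

Then $i\le p<q\le m$ and $\operatorname{dist}(g_l,[g_p,g_q])\ge\gamma$, so (13) fails. The hypotheses of Lemma 3.4 on the gradient norms hold. Therefore $f_i-f_m\ge f_p-f_q>\Psi(\gamma)$. $\square$

We turn to the convergence theorems, beginning with the convex case. There Lemma 3.1 alone gives explicit rates. The passage through geometric means is modeled on Powell's analysis of the BFGS method [13].

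**Theorem 3.1** *Let Assumption 1 hold and let $f$ be convex. Put $\Lambda=50L/(1-\sigma)^2$ and $\Delta_k=f_k-\inf f$. For every run of Algorithm 2.1 and every $N\ge1$, the following hold.*

(a) $\min_{k<N}\|g_k\|^2\le\Lambda\Delta/N$.

(b) *If each iterate is within distance $R$ of some minimizer, then $\Delta_N\le\Lambda R^2/N$.*

(c) *If $\|g_k\|^2\ge2\mu\Delta_k$ for all $k$ and some $\mu>0$, as holds when $g$ is $\mu$-strongly monotone, then $\Delta_N\le(1-2\mu/\Lambda)^N\Delta$.*

*Proof* A convex function with $L$-Lipschitz gradient satisfies

$$f_k\ge f_{k+1}-g_{k+1}^Ts_k+\frac{\|y_k\|^2}{2L}$$

by [14, Theorem 2.1.5]. By (3), it follows that $\|y_k\|^2\le2L(\Delta_k-\Delta_{k+1})$. Multiply the second bound in (8) over $k<N$, and use $c_0=\|g_0\|$ and $c_N\le\|g_N\|$. This gives

$$\prod_{k<N}\|g_k\|^2\le\prod_{k<N}\frac{25\|y_k\|^2}{(1-\sigma)^2}\le\prod_{k<N}\Lambda(\Delta_k-\Delta_{k+1}). \tag{14}$$

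The arithmetic-geometric mean inequality yields (a).

Note that $\Delta_k>0$, since $g_k\ne0$. In case (b), convexity gives $\|g_k\|\ge\Delta_k/R$. Then (14) implies

$$1\le\prod_{k<N}\Lambda R^2\Big(\frac1{\Delta_{k+1}}-\frac1{\Delta_k}\Big)\le\Big(\frac{\Lambda R^2}{N\Delta_N}\Big)^N.$$

In case (c), inequality (14) and two applications of the mean inequality give

$$\frac{2\mu}\Lambda\le1-\frac1N\sum_{k<N}\frac{\Delta_{k+1}}{\Delta_k}\le1-\Big(\frac{\Delta_N}{\Delta}\Big)^{1/N}.\qquad\square$$

**Theorem 3.2** *Under Assumption 2, every run of Algorithm 2.1 satisfies*

$$\lim_{k\to\infty}\|g_k\|=0. \tag{15}$$

*Moreover, with $\theta=(1-\sigma)/400$ and a constant $C$ depending only on $\delta$ and $\sigma$,*

$$N(\varepsilon)\le\frac{C\Delta}{\varepsilon\,\rho(\theta\varepsilon)}\qquad\text{for all }\varepsilon>0. \tag{16}$$

*In particular, $N(\varepsilon)=O(L\Delta\varepsilon^{-2})$ if $g$ is $L$-Lipschitz. If $g$ is Hölder continuous with constant $H$ and a fixed exponent $\nu\in(0,1]$, then $N(\varepsilon)=O(H^{1/\nu}\Delta\varepsilon^{-1-1/\nu})$.*

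*Proof* Suppose that $\|g_k\|>\varepsilon$ for $0\le k\le N$, and put $T=\Delta/\Psi(\varepsilon)$. By Lemma 3.2(b),

$$1<\frac{\|g_k\|}{\varepsilon}\le\frac{\Phi(\|g_k\|/2)}{\Phi(\varepsilon/2)}\le T\qquad(0\le k\le N). \tag{17}$$

*Step 1: blocks of comparable gradients.* Put $k_0=0$. Let $k_{j+1}$ be the first index in $(k_j,N]$ at which the gradient norm is outside the interval $(\|g_{k_j}\|/4,\,4\|g_{k_j}\|)$, as long as such an index exists. This defines $k_0<\dots<k_S$. We claim that $S\le10T$.

For $j<S$, the norms at the ends of $[k_j,k_{j+1}]$ exceed $\varepsilon$ and differ by a factor of at least $4$. So for some integer $\ell\ge0$, one of them is at most $2^\ell\varepsilon$ and the other is at least $2^{\ell+1}\varepsilon$. Assign the interval to one such $\ell$, and let $n_\ell$ be the number of intervals assigned to $\ell$.

Take three successive intervals assigned to $\ell$. Apply Lemma 3.5 to the end with the smaller norm in the first, the end with the larger norm in the second, and the end with the smaller norm in the third. Over the span of these intervals, $f$ decreases by more than $\Psi(2^\ell\varepsilon)\ge2^\ell\Psi(\varepsilon)$. Grouping the intervals in successive triples gives

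$$n_\ell\le3\cdot2^{-\ell}T+2.$$

If $n_\ell>0$, then (17) gives $2^{-\ell}T\ge1$. Thus $n_\ell\le5\cdot2^{-\ell}T$ for every $\ell$, and summation proves the claim.

*Step 2: the number of rough steps.* Put $k_{S+1}=N+1$. On the block $k_j\le k<k_{j+1}$ we have $\gamma\le\|g_k\|\le16\gamma$, where $\gamma=\max\{\varepsilon,\|g_{k_j}\|/4\}$.

Divide the rough steps with both endpoints in this block into successive groups of $J+2$. At most $J+1$ are left over. For a full group, let $p$ be the index of its first step and $q-1$ the index of its last. Then $J$ of the steps $p+1,\dots,q-2$ are rough, so Lemma 3.4 forces

$$f_p-f_q>\Psi(\gamma)\ge\Psi(\varepsilon).$$

Hence all the blocks together contain at most $T$ full groups. Exactly $S$ steps join different blocks. The number $Q$ of rough steps among $0,\dots,N-1$ therefore satisfies

$$Q\le(J+2)T+(J+1)(S+1)+S\le12(J+2)T.$$

*Step 3: the number of all steps.* By (11) and (17),

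$$2^N(\delta/2)^Q\le\frac{c_N}{c_0}\le\frac{\|g_N\|}{\varepsilon}\le T.$$

Since $T\ge1$, this gives

$$N+1\le\big(12(J+2)\log_2(2/\delta)+2\big)T.$$

As $T=(1+32B)\Delta/(\theta\varepsilon\rho(\theta\varepsilon))$, we have proved (16).

*Step 4: the full limit.* No $g_k$ vanishes, so (16) implies $\liminf_k\|g_k\|=0$. Suppose that $\|g_k\|\ge2\gamma>0$ for infinitely many $k$. Then there are indices $i_1<l_1<i_2<l_2<\cdots$ with $\|g_{i_j}\|\le\gamma$ and $\|g_{l_j}\|\ge2\gamma$. Lemma 3.5 gives $f_{i_j}-f_{i_{j+1}}>\Psi(\gamma)$ for all $j$. This contradicts $\inf f>-\infty$ and proves (15). $\square$

Without quasiconvexity, a step satisfying (3) can cross a hill and increase $f$. Algorithm 2.2 limits the total effect of such hills. The second half of the next proof adapts the argument of [1, 3].

**Theorem 3.3** *Let Assumption 1 hold, and let $f(x)\to\infty$ as $\|x\|\to\infty$. If the steps of Algorithm 2.1 are computed by Algorithm 2.2, then every line search is finite and $\liminf_k\|g_k\|=0$.*

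*Proof* Each advance in Algorithm 2.2 has a length $\ell\le w$, starts at a point where $h_k>\sigma$, and replaces $D$ by $D'=D+c_k\ell\le2D$. It changes $f$ by at most $-\sigma c_k\ell+L\ell^2/2$. Since $a\le\log_2(1+a)$ on $[0,1]$,

$$\ell^2\le\frac{c_k\ell}{D}=\frac{D'-D}{D}\le\log_2\frac{D'}D.$$

Summing over all advances made so far, the current point $x$ satisfies

$$\inf f\le f(x)\le f_0-\sigma(D-1)+\tfrac L2\log_2D.$$

Thus $D$ is bounded and $f_k$ is bounded above. Within one line search, each repetition of Step 1 then increases $D$ by at least a fixed positive amount, so the search is finite.

By coercivity, the iterates lie in a set of finite diameter $R$. The bound on $D$ gives $\sum_kc_k\|s_k\|<\infty$. Also $L\|s_k\|\ge u_k^Ty_k\ge(1-\sigma)c_k$. Hence $c_k\to0$.

Suppose that $\liminf_k\|g_k\|>0$, so that $\|g_k\|\ge\gamma>0$ for all $k$. Every rough step is then longer than $\kappa\gamma/L$. Put $Q=2RL/(\kappa\gamma)$, and choose an integer $m\ge1$ with $2^m(\delta/2)^Q\ge1$. By (9), for all large $k$ we have $\|u_i-u_k\|\le1/2$ for $k\le i<k+m$. Therefore

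$$\tfrac12\sum_{i=k}^{k+m-1}\|s_i\|\le u_k^T(x_{k+m}-x_k)\le R.$$

So at most $Q$ of these steps are rough, and (11) gives $c_{k+m}\ge c_k>0$ for all large $k$. This contradicts $c_k\to0$. $\square$

## 4 Examples

Both examples are in $R^2$, and $u^\perp$ denotes the vector $u$ rotated by $+\pi/2$. We fix $t\in[\delta,\sigma]$. Formula (4) does not involve $\alpha_k$, so we may prescribe the gradients first and construct $f$ afterwards. If $g_{k+1}^Tu_k=-tc_k$, then (3) holds and Lemma 3.1 applies.

The first example disproves Theorem 3.2 of [10], even for the line search implemented there. That search first tries $1/\|g_0\|$ for $k=0$, and $\alpha_{k-1}|g_{k-1}^Td_{k-1}|/y_{k-1}^Td_{k-1}$ for $k\ge1$. (The formula is printed in [10] without the absolute value, which would make it negative.) Realizing prescribed gradients by local corrections to a convex function is a known technique; see, for example, [15].

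**Proposition 4.1** *For all admissible $\delta,\sigma,\lambda,\eta$, there is a coercive function $f\in C^\infty(R^2)$ with bounded, Lipschitz gradient that has the following property. Started at $0$, Algorithm 2.1 finds that each of the above trial steps satisfies (3), and with these steps $\|g_k\|\ge1$ for all $k$.*

*Proof* Put $x_0=0$, $g_0=(-1,0)$ and $\alpha_k=(1-t)^{-k}$. Define

$$g_{k+1}=-tc_ku_k+b_ku_k^\perp,\qquad b_k\in[1,2],$$

and generate $d_k$ and $x_k$ by (2) and (4). Then (3) holds, the $\alpha_k$ are the stated trial steps, and $1\le\|g_k\|\le2/(1-t)$ by induction.

The points $x_0,\dots,x_{k+1}$ are known before $b_k$ is chosen, and

$$(u_k^\perp)^Tx_{k+2}=(u_k^\perp)^Tx_{k+1}-\alpha_{k+1}b_k.$$

As $b_k$ varies, this number ranges over an interval of length $\alpha_{k+1}\ge1+(k+1)t\ge(k+2)t$. So we can choose $b_k$ to keep it at distance at least $t/4$ from each of the $k+2$ numbers $(u_k^\perp)^Tx_i$, $i\le k+1$. Since $\|x_1-x_0\|=1$, any two iterates are at least $t/4$ apart.

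Let $F(x)=\sqrt{1+\|x\|^2}$. Let $\chi$ be a smooth function that equals $1$ near $0$ and vanishes for $\|x\|\ge t/10$. Set

$$f(x)=F(x)+\sum_{k\ge0}\chi(x-x_k)\,(g_k-\nabla F(x_k))^T(x-x_k).$$

The terms of the sum have disjoint, uniformly separated supports. They and their first two derivatives are bounded uniformly in $k$. Hence $f$ is smooth and coercive, its gradient and Hessian are bounded, and $\nabla f(x_k)=g_k$. $\square$

The second example shows that the order $L\Delta\varepsilon^{-2}$ in Theorems 3.1(a) and 3.2 cannot be reduced.

**Proposition 4.2** *For all admissible $\delta,\sigma,\lambda,\eta$, there is a constant $C'$ with the following property. For all $L,\varepsilon>0$ and $N\ge1$, there are a convex function on $R^2$ satisfying Assumption 1 and a run of Algorithm 2.1 such that $N(\varepsilon)>N$ and $L\Delta\varepsilon^{-2}\le C'N$.*

*Proof* Take $g_0$ of small norm $c_0$, and define

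$$g_{k+1}=-tc_ku_k+(-1)^ku_k^\perp.$$

Below, $o(1)$ denotes terms that tend to zero with $c_0$, uniformly in $k$. Put $r=t/(1-t)$ and, for $j=1,2$,

$$A_j=1+jr+(1+\lambda)j^2r^2,\qquad m_j=\frac{tA_j}{A_j-1}.$$

Since $A_j>1+r=1/(1-t)$, we have $m_j<1$.

*The directions.* Suppose inductively that $c_0\ge\dots\ge c_k$. Let $j=1$ if $k=0$, and $j=2$ otherwise. By the definition of the gradients and (9), $y_k=j(-1)^ku_k^\perp+o(1)$. Thus (10) gives $a_k:=-g_{k+1}^Td_{k+1}=A_j+o(1)$. By (2),

$$d_{k+1}=\frac{a_k-1}{tc_k}u_k-(-1)^ku_k^\perp.$$

So $u_{k+1}$ is $u_k$ rotated by the angle $-(-1)^k\varphi_k$, where

$$\frac{\varphi_k}{c_k}=\frac{t}{A_j-1}+o(1),\qquad\frac{c_{k+1}}{c_k}=\frac{a_k\sin\varphi_k}{c_k}=m_j+o(1).$$

For small $c_0$ this closes the induction. It also gives $\varphi_{k+1}\le m\varphi_k$ for all $k$, with a constant $m<1$.

Hence $u_k$ converges, and we choose coordinates in which its limit is $(1,0)$. Then

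$$u_k=(\cos\vartheta_k,\ (-1)^k\sin\vartheta_k),\qquad\vartheta_k=\varphi_k-\varphi_{k+1}+\varphi_{k+2}-\cdots\in[(1-m)\varphi_k,\varphi_k].$$

For $k\ge1$, the ratios $\varphi_{k+1}/\varphi_k$ equal $m_2+o(1)$. Summing the geometrically dominated series gives

$$\frac{\vartheta_k}{c_k}=\bar\vartheta+o(1)\quad(k\ge1),\qquad\bar\vartheta=\frac{t}{(A_2-1)(1+m_2)}\in(0,1).$$

*The gradients.* Write $g_k=(-b_k,z_k)$. Then $b_0/c_0=1+o(1)$, $z_0=o(1)$ and $z_{k+1}=(-1)^k+o(1)$. For $k\ge1$, the identity $c_k=b_k\cos\vartheta_k+|z_k|\sin\vartheta_k$ gives $b_k/c_k=1-\bar\vartheta+o(1)$. Therefore $1>b_0>b_1>\dots>0$ when $c_0$ is small.

*The function.* Put $x_0=(0,z_0)$ and take $\|s_k\|=|z_{k+1}-z_k|/\sin\vartheta_k$. The sign of $z_{k+1}-z_k$ is $(-1)^k$, so $x_k=(\xi_k,z_k)$ for some numbers $\xi_k$. Fix $c_0<1$ so small that all the preceding statements hold and $\xi_{k+1}-\xi_k\ge1$ for all $k$. Since $\vartheta_k/c_k$ is bounded away from zero, $c_k\|s_k\|\le C_1$ for a constant $C_1$.

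Let $\psi'$ be the piecewise linear function with $\psi'(\xi_k)=-b_k$ for $k\le N$ and $\psi'(\xi_N+1)=0$, extended by constants outside $[0,\xi_N+1]$. Let $\psi$ be a primitive of it, and set

$$f(\xi,z)=\psi(\xi)+z^2/2.$$

This function is convex and bounded below, and its gradient is $1$-Lipschitz. Also $\nabla f(x_k)=g_k$ and $\|g_k\|\ge c_0$ for $k\le N$. By convexity,

$$\Delta\le\sum_{k<N}c_k\|s_k\|+\frac{b_N+z_N^2}2\le C_1N+2.$$

Finally, replace $f(x)$ by $(a^2/L)f(Lx/a)$ with $a=2\varepsilon/c_0$. This maps runs to runs and makes the gradient $L$-Lipschitz. It gives $\|g_k\|\ge2\varepsilon$ for $k\le N$, and $L\Delta\varepsilon^{-2}\le4(C_1+2)N/c_0^2$. $\square$

## 5 Conclusions

The method of Huang and Liu drives the gradient to zero on every quasiconvex function that is bounded below and has a uniformly continuous gradient. When the gradient is also Lipschitz, its worst-case iteration count has the exact order $L\Delta\varepsilon^{-2}$ in dimension at least two. Outside the quasiconvex class the method can fail. Algorithm 2.2 restores $\liminf_k\|g_k\|=0$ for coercive functions with Lipschitz gradient.

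The bounds count iterations, not the gradient evaluations inside the line search. The constant in (16) is much larger than the one in Theorem 3.1, and we have not tried to optimize it. We have not shown that the iterates themselves converge under Assumption 2, and Algorithm 2.2 has not been tested numerically.
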